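# Frequency violations from correlated disturbances: when crude Monte Carlo cannot be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security studies of power systems need samples of the rare disturbances that violate a limit on the rate of change of frequency (RoCoF). Realistic disturbances are both correlated and non-Gaussian, and we ask for which marginal laws such samples can be produced efficiently.

Let the nodal disturbances be joined by a Gaussian copula, each having a fixed law $F$ or its mirror image. Let $p$ be the probability that their sum, which determines the system RoCoF, exceeds a threshold in magnitude. Suppose that $F$ is lognormal, or that it has stretched-exponential or lighter tails and is not the law of an increasing polynomial of a Gaussian variable. Under the randomized Strong Exponential Time Hypothesis, we prove that no algorithm samples a violation, or even estimates $\log p$ within a constant factor, in worst-case time $p^{-\gamma}$ times a polynomial in the input size, for any $\gamma<1$. Crude Monte Carlo therefore has the optimal exponent, even when all pairwise correlations are arbitrarily small. Among laws with stretched-exponential or lighter tails, only the Gaussian allows a cost polynomial in the input size and $\log(1/p)$, unless NP = RP.

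Power-law tails behave in the opposite way. If each disturbance has maximal correlation with the others bounded away from one, violations of any symmetric convex safe region can be sampled exactly in a number of trials that is polynomial in the network size and independent of $p$.

## I. INTRODUCTION

As converter-connected generation displaces synchronous machines, power imbalances move the frequency faster, and RoCoF limits become an operating constraint. Violations of these limits are rare. To learn how they arise, one needs typical disturbances conditional on a violation. Crude Monte Carlo supplies one for every $1/p$ simulations, where $p$ is the violation probability, and rare-event methods exist to do better.

Moriarty, Vogrinc and Zocca [1] showed that the safe disturbances form a convex polytope, and introduced the ghost sampler to explore its complement. Their method, like its successor [2], accepts disturbances that are at once correlated and non-Gaussian. They proved a law of large numbers, but no bound on the cost.

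Either feature alone is harmless. For correlated Gaussian disturbances, Owen, Maximov and Chertkov [3] use the Karp–Luby scheme [4] to obtain a relative error bounded in terms of the number of facets only. For sums of independent integer-valued variables with arbitrary laws, there is a polynomial-time approximation scheme [5].

A standard way to combine the two features is to join non-Gaussian marginals by a Gaussian copula [6]. Asymptotically efficient estimators for such models are known for credit losses [7], lognormal sums [8], [9], sets with known dominating points [10], and a broad class of black-box losses [11]. These guarantees concern limits along a prescribed family of models, usually in a fixed dimension. They do not give a cost that is simultaneously polynomial in the dimension and small in $1/p$.

In this paper we show that, under a standard complexity hypothesis, there is no such guarantee for most marginal laws. Not even a small power of $1/p$ can be saved (Theorem 4). The obstruction appears for the simplest safe region of [1], that of the system frequency. It also appears for each fixed marginal in a large class, however close that marginal is to a Gaussian. We then show that power-law marginals escape the obstruction (Theorem 8).

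The closest negative results that we know concern other models. Arief et al. [12] show how importance samplers fail when they miss a dominating point. Canonne, De and Servedio [13] prove cryptographic hardness of learning a Gaussian law conditioned on a quartic inequality. Here the event is an explicit linear one, the marginal is prescribed, and the lower bound has the exact exponent.

## II. MODEL DESCRIPTION

We use the linearized swing model of [1], with a step disturbance $u\in\mathbb R^n$. Each nodal RoCoF is a linear function of $u$. Limits on its maximum or on its average magnitude therefore define a closed convex safe region $K=-K$. We write $p=\mathbb P[u\notin K]$.

For machines with proportional ratings, the system frequency is a fixed function of time multiplied by $\sum_i u_i$. Its safe region under either metric is a slab [1, Section III]:
$$K=\Big\{u:\ \Big|\sum_i u_i\Big|\le b\Big\}. \tag{1}$$

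Fix a nondegenerate law $F$, and let $T=F^{-1}\circ\Phi$. Then $T$ is nondecreasing, and $T(Z)$ has law $F$ when $Z$ is standard normal. Write $\|T\|_q$ for the $L^q$ norm of $T(Z)$.

An *instance* $I$ consists of rational loadings $v_1,\dots,v_n\in\mathbb R^D$ with $|v_i|<1$, signs $s_i\in\{-1,1\}$, and a rational threshold $b>0$. Its disturbances are
$$u_i=s_iT(Z_i),\qquad Z_i=v_i\cdot X+\sqrt{1-|v_i|^2}\,\xi_i, \tag{2}$$
where $X\in\mathbb R^D$ and the $\xi_i$ are independent and standard normal. This is the factor form of a Gaussian copula. The signs distinguish an error in generation from an error in load. If $F$ is symmetric they can be absorbed into the loadings, so that all disturbances have law $F$.

If $\max_i|v_i|^2\le\delta$, then all correlations between distinct $Z_i$ are at most $\delta$ in magnitude, and their correlation matrix satisfies $\Sigma\succeq(1-\delta)\mathrm{Id}$.

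Since we seek lower bounds, we demand little of an algorithm.

**Definition 1.** A *sampler* returns a rational vector that can be coupled with a draw of $u$ conditioned on $u\notin K$ so that, with probability at least $1/2$, the two are within $\ell^1$-distance $1$.

An *estimator of quality* $C\ge2$ has, on every instance, probability at most $1/3$ of returning a value outside $[p^C/C,\ Cp^{1/C}]$.

Either algorithm has *exponent* $\gamma$ if, for some constant $c$, its expected running time is $O(|I|^cp^{-\gamma})$ whenever $p>0$. Here $|I|$ is the length of the input.

Crude Monte Carlo performs both tasks with $O(1/p)$ draws of $u$.

The randomized Strong Exponential Time Hypothesis (SETH) [14] states that for every $\gamma<1$ there is a $w$ such that no bounded-error algorithm decides satisfiability of $w$-CNF formulas in $d$ variables in time $O(2^{\gamma d})$.

Section III gives the lower bounds, Section IV the sampler for power-law tails, and Section V applies both to common laws. All proofs are in the Appendix.

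## III. SYSTEM FREQUENCY

### A. Rich marginals

Let $He_k$ be the probabilists' Hermite polynomials. When $\|T\|_2<\infty$, put
$$\beta_k=\mathbb E[T(Z)He_k(Z)],\qquad\text{so that}\qquad T=\sum_k \frac{\beta_k}{k!}He_k,\qquad |\beta_k|\le\|T\|_2\sqrt{k!}.$$
Monotonicity gives $\beta_1>0$.

**Definition 2.** The law $F$ is *rich* if all its moments are finite and, for one of the two parities, the set $S$ of indices $k\ge1$ of that parity with $\beta_k\ne0$ satisfies:

- (R1) $\sum_{k\in S}1/k=\infty$;
- (R2) for all large $d$, some $k\in S$ has $(\log d)^2\le k\le d^{1/10}$ and $|\beta_k|\ge\exp(-d^{1/5})$.

These conditions rarely need to be checked directly. Say that $F$ has *stretched-exponential tails* if $\mathbb P[|T(Z)|>t]\le Ce^{-t^c}$ for some $C,c>0$. This includes all bounded laws.

**Lemma 3.** *The following laws are rich:*

1. *every law with stretched-exponential tails for which $T$ is not a polynomial;*
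2. *every lognormal law;*
3. *for any law with all moments finite, and almost every $\epsilon>0$, the law with transform $T+\epsilon(\Phi-\tfrac12)$.*

The proof of (R1) in part 1 follows the idea of Macintyre's gap theorem [15]: a power series with few terms cannot grow slowly on the real axis.

### B. Lower bounds

**Theorem 4.** *Assume randomized SETH. Let $F$ be rich, $\gamma<1$ and $\delta>0$. Then no sampler, and no estimator of any quality, has exponent $\gamma$ for the model (1)–(2). This remains true on instances with $\max_i|v_i|^2\le\delta$ and, if $F$ is symmetric, with all $s_i=1$.*

The theorem places no restriction on the method. It covers importance sampling, splitting, the cross-entropy method and any Markov chain, provided that the time spent on tuning and burn-in is counted.

A weaker conclusion holds under a weaker hypothesis, and includes the polynomial transforms.

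**Theorem 5.** *Let $F$ be non-Gaussian with stretched-exponential tails. Unless NP = RP, no sampler has expected running time polynomial in $|I|$ and $\log(1/p)$. The same holds for algorithms that estimate $p$ within a factor $2$ with error probability at most $1/3$. The restrictions on loadings and signs in Theorem 4 may again be imposed.*

For Gaussian $F$, the sum in (1) is Gaussian and both tasks are elementary. Thus, unless NP = RP, the Gaussian is the only tractable law with stretched-exponential tails.

### C. Encoding a formula in the correlations

Given the factors $X$, the average of many disturbances is close to a function of $X$. The first step is to show that the loadings can prescribe this function. We obtain polynomials from finite differences of ridge functions, as in neural network approximation [16].

For a multi-index $\alpha$, write $He_\alpha(x)=\prod_lHe_{\alpha_l}(x_l)$. By a change of units, we assume $\|T\|_2\le1$ in the two lemmas below and in the proofs of Theorems 4 and 5.

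**Lemma 6.** *Let $R,k\ge1$ be integers, and let $q\ge2$ with $\|T\|_q<\infty$. Let $f=\sum_{\alpha\in\mathcal A}c_\alpha He_\alpha$ have rational coefficients, with $1\le|\alpha|\le k$ and $\beta_{|\alpha|}\neq0$ for $\alpha\in\mathcal A$. Choose integers*
$$\Lambda\ge\max\Big\{|\mathcal A|,\ \sum_\alpha|c_\alpha|,\ \max_\alpha\frac1{|\beta_{|\alpha|}|},\ (8Rk)^{k+1}\Big\},\qquad J\ge\sqrt q\,\|T\|_q\,e^{R^2/q},$$
*and put $N=J^2\Lambda^{14k}$. Then there is a block of at most $J^2\Lambda^{23k}$ disturbances of the form (2), with $|v_i|\le\Lambda^{-4}$, such that*
$$\mathbb P\Big[\|X\|_\infty\le R,\ \Big|\frac1N\sum_iu_i-f(X)\Big|>\frac1\Lambda\Big]\le e^{-R^2}.$$
*The block can be constructed in polynomial time in its size bound and the length of the data, given $O(k\log\Lambda)$ bits of each $1/\beta_{|\alpha|}$.*

This alone does not suffice. The available degrees depend on $F$, and for symmetric $F$ they are all odd. In particular, we cannot simply use a sum of squared penalties. Moreover, a tight exponent allows us to lose only a factor of about $2$ in probability per Boolean variable.

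We use (R1) to pin one extra factor to a narrow window, at a small cost in probability. With that factor pinned, the single large degree supplied by (R2) imitates all lower degrees.

**Lemma 7.** *Let $F$ be rich, and fix $w\ge1$, $A\ge6$ and $0<\varepsilon<1/2$. For all large $d$, a $w$-CNF formula in $d$ variables can be converted in time $2^{\varepsilon d}$ into an instance with $\max_i|v_i|=o(1)$ and the following properties.*

- *(a) If the formula is unsatisfiable, then $p\le e^{-Ad/3}$.*
- *(b) If it is satisfiable, then $p\ge2^{-(1+2\varepsilon)d}$. Moreover, given a violation, with probability $1-o(1)$ a satisfying assignment can be read in time $2^{\varepsilon d}$ from any vector within $\ell^1$-distance $1$ of $u$.*

*The conversion uses $o(d)$ bits of advice, which do not depend on the formula.*

The advice is removed in the proof of Theorem 4, so no computability assumption on $F$ is needed.

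## IV. ROCOF VIOLATIONS FOR NODAL FREQUENCIES

The lower bounds extend to nodal limits. In a star with identical leaves and an undisturbed hub, symmetry makes the hub's RoCoF a multiple of $\sum_iu_i$. The hub's safe region is then a slab of the form (1).

For power-law tails, in contrast, all nodal limits can be handled at once. We now allow any joint law of $u$ satisfying, for each $i$ and some $\alpha>0$, $\delta\in(0,1]$:

- (P1) $\mathbb P[|u_i|>t/2]\le2^\alpha\,\mathbb P[|u_i|>t]$ for all $t>0$;
- (P2) $\operatorname{Var}\mathbb E[g(u_i)\mid(u_j)_{j\ne i}]\le(1-\delta)\operatorname{Var}g(u_i)$ for all square-integrable $g$.

Every regularly varying tail satisfies (P1) for some $\alpha$. Condition (P2) bounds the maximal correlation of $u_i$ with the other disturbances. By Gebelein's inequality [17], a Gaussian copula satisfies it with $\delta=\lambda_{\min}(\Sigma)$. In particular, the copulas used in Section III satisfy it with $\delta$ close to $1$.

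Let $r_i=\sup\{t:te_i\in K\}$ be the largest safe step at node $i$ alone, and let $E_i=\{|u_i|>r_i/n\}$. The following procedure combines the Karp–Luby scheme [3], [4] with the familiar idea of conditioning on one large summand.

**Algorithm 1** (one trial).

1. Choose $i$ with probability proportional to $\mathbb P[E_i]$.
2. Draw $u$ conditionally on $E_i$.
3. If $u\notin K$, accept it with probability $1/\#\{j:u\in E_j\}$. Otherwise reject it.

Under a Gaussian copula, step 2 requires one truncated normal variable and one conditional normal vector.

**Theorem 8.** *Assume (P1) and (P2). Let $K=-K$ be a closed convex proper subset of $\mathbb R^n$ with $0$ in its interior, and put $L=\lceil(\alpha+2)/\delta\rceil$. An accepted point of Algorithm 1 has exactly the law of $u$ given $u\notin K$. The acceptance probability is*
$$\frac{p}{\sum_i\mathbb P[E_i]}\ \ge\ \frac1{2(8Ln)^{\alpha+1}}.$$

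Counting acceptances therefore also estimates $p$, with a relative error bounded independently of $p$. The number of facets plays no role. Hence the theorem applies to the continuous-time safe region, and to the nodal average-RoCoF metric that [1] left for future work.

## V. CASE STUDY: COMMON DISTURBANCE MODELS

Table I lists the consequences for the model (1)–(2) with $\max_i|v_i|^2\le1/2$.

| Marginal law | Worst-case cost |
|---|---|
| Gaussian | polynomial |
| Uniform, beta, any bounded law | optimal exponent $1$ |
| Gamma, Weibull | optimal exponent $1$ |
| Laplace, logistic | optimal exponent $1$ |
| Non-Gaussian finite mixture of Gaussians | optimal exponent $1$ |
| Lognormal | optimal exponent $1$ |
| Increasing cubic of a Gaussian | NP-hard, exponent undetermined |
| Student $t$, Pareto, non-Gaussian stable | polynomially many trials, independent of $p$ |

*Table I. The entries "optimal exponent 1" assume randomized SETH.*

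To apply Lemma 3, note that an increasing polynomial has odd degree and is unbounded in both directions. This excludes a polynomial $T$ in the second and third rows. In the fourth row $T$ grows quadratically. In the fifth it grows linearly without being affine.

Both tractable cases are fragile. Contaminating a Gaussian with any small proportion of a wider Gaussian raises the exponent to $1$. So does truncating a Student law at any finite level. The case study of [1] happens to use Gaussian and power-law marginals, the two types in the first and last rows.

## VI. CONCLUSIONS

Under randomized SETH, combining a Gaussian copula with any rich marginal removes every power saving over crude Monte Carlo in the worst case. Efficient rare-event methods for such marginals must therefore use more structure than small pairwise correlations and a linear safe region.

The lower bounds are asymptotic and worst-case. Their instances have many nodes, weakly loaded on comparatively few factors, so the largest eigenvalue of $\Sigma$ is large. They do not cover correlation matrices with bounded spectrum or a prescribed spatial form. For asymmetric $F$ they use both signs in (2). We have also not determined the exponent for polynomial transforms, or classified the remaining laws that are neither rich nor covered by (P1).

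## APPENDIX

We use three classical facts [18].

- **Müntz's theorem.** If $\mathcal S$ is a set of positive integers with $\sum_{k\in\mathcal S}1/k=\infty$, then the span of $\{y^k:k\in\mathcal S\}$ is dense among continuous functions on $[0,1]$ vanishing at $0$.
- **The distance formula.** For a set $\mathcal S$ of nonnegative integers and $j\notin\mathcal S$, the $L^2[0,1]$-distance from $y^j$ to the span of $\{y^k:k\in\mathcal S\}$ is
$$(2j+1)^{-1/2}\prod_{k\in\mathcal S}\frac{|k-j|}{k+j+1}.$$
- **Markov's inequality.** A polynomial $g$ of degree at most $k$ satisfies $\sup|g'|\le k^2r^{-1}\sup|g|$ on $[-r,r]$.

### Proof of Lemma 3

*Part 1.* The tail bound gives $|T(y)|\le C(1+|y|)^\kappa$ for some $C,\kappa$. The entire function
$$B(y)=\mathbb E\,T(y+Z)=\sum_k\beta_ky^k/k!$$
therefore satisfies a bound of the same form on the real line. Since $T$ is not a polynomial, $S$ is infinite for one of the parities. Let $B_*$ be the part of $B$ of that parity. It obeys the same bound. Fix $j\in S$ with $j>\kappa$.

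Suppose that (R1) fails. By the distance formula, $y^j$ has distance $c>0$ from the span of the other powers occurring in $B_*$. The series for $B_*(ry)$ converges uniformly on $[0,1]$, so
$$c\,|\beta_j|\,r^j/j!\le\sup_{[0,r]}|B_*|=O(r^\kappa).$$
This is impossible as $r\to\infty$.

Suppose that (R2) fails for arbitrarily large $d$, and put $r=d^{1/25}$. On $[-r,r]$, the terms of $B_*$ with $(\log d)^2\le k\le d^{1/10}$ sum in absolute value to at most $\exp(-d^{1/5})e^r\le1$. A term with $k>d^{1/10}$ is at most
$$\|T\|_2\,r^k/\sqrt{k!}\le\|T\|_2\big(r\sqrt{e/k}\big)^k\le\|T\|_2\,2^{-k}.$$
The remaining terms thus form a polynomial of degree less than $(\log d)^2$ that is $O(r^\kappa)$ on $[-r,r]$. Applying Markov's inequality $j$ times gives
$$|\beta_j|=O\big((\log d)^{4j}r^{\kappa-j}\big)\to0,$$
a contradiction.

*Part 2.* If $T(y)=e^{\mu+\sigma y}$, then $\beta_k=\sigma^ke^{\mu+\sigma^2/2}$. Both conditions follow.

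*Part 3.* The coefficients of $\Phi-\frac12$ are the derivatives at $0$ of $\Phi(y/\sqrt2)-\frac12$. For $k=2l+1$ their magnitude is $(2l-1)!!\,2^{-k/2}/\sqrt{2\pi}\ge1/10$. Hence the set of $\epsilon$ for which the $k$-th perturbed coefficient is less than $k^{-2}$ in magnitude has measure at most $20k^{-2}$. By the Borel–Cantelli lemma, for almost every $\epsilon$ this happens for only finitely many odd $k$. Both conditions follow. $\square$

### Proof of Lemma 6

Put $T_v(x)=\mathbb E\,T\big(v\cdot x+\sqrt{1-|v|^2}\,Z\big)$, so that $\mathbb E[u_i\mid X]=s_iT_{v_i}(X)$. With $Y$ a standard normal vector, Mehler's formula gives, for every $x$,
$$T_v(x)=\sum_{j\ge0}\frac{\beta_j}{j!}\,\mathbb E\big[(v\cdot(x+\mathrm iY))^j\big]=\sum_\alpha\frac{\beta_{|\alpha|}}{\alpha!}\,v^\alpha He_\alpha(x).$$

Let $\|x\|_\infty\le R$. Since $\|Z\|_j\le\sqrt j$ and $j!\ge(j/e)^j$, the $j$-th term of the first series is bounded by
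$$\frac{\big(\|v\|_1(R+\sqrt j)\big)^j}{\sqrt{j!}}\le(4R\|v\|_1)^j. \tag{3}$$

Set $\rho=\Lambda^{-5}$. For $\alpha\in\mathcal A$ with $|\alpha|=j$, consider the finite difference
$$\Delta^\alpha(x)=\sum_{\nu\le\alpha}(-1)^{|\alpha-\nu|}\binom\alpha\nu T_{\rho\nu}(x).$$
This operation annihilates every monomial in $v$ of degree at most $j$ except $v^\alpha$, which it maps to $\alpha!\rho^j$. Its coefficients have total magnitude $2^j$, and $4R\rho j\le1/2$. Summing (3) over the higher degrees gives
$$|\Delta^\alpha(x)-\beta_j\rho^jHe_\alpha(x)|\le(8Rj\rho)^{j+1}.$$

It follows that $\big|f-\sum_{\alpha,\nu}w_{\alpha\nu}T_{\rho\nu}\big|\le\Lambda^{-2}$ on the cube, where
$$w_{\alpha\nu}=\frac{(-1)^{|\alpha-\nu|}\binom\alpha\nu c_\alpha}{\beta_{|\alpha|}\,\rho^{|\alpha|}}.$$
There are at most $\Lambda^2$ pairs $(\alpha,\nu)$, and $\sum|w_{\alpha\nu}|\le\Lambda^{5k+3}$.

Choose integers $n_{\alpha\nu}$ with $|n_{\alpha\nu}/N-w_{\alpha\nu}|\le\Lambda^{-4}$. The stated precision suffices for this. For each pair, take $|n_{\alpha\nu}|$ disturbances with loading $\rho\nu$ and the sign of $n_{\alpha\nu}$. Their total number $n'$ is at most $2N\Lambda^{5k+3}\le J^2\Lambda^{23k}$. By (3), $|T_{\rho\nu}|\le2$ on the cube, so rounding adds an error of at most $2\Lambda^{-2}$.

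It remains to bound $\mathcal N=\sum_i(u_i-\mathbb E[u_i\mid X])$. The summands are independent given $X$, and each $|u_i|$ has the unconditional law of $|T(Z)|$. Conditional symmetrization and the inequalities of Khintchine and Minkowski give
$$\|\mathcal N\|_q\le2\sqrt{qn'}\,\|T\|_q.$$
Therefore
$$\mathbb P\big[|\mathcal N|>N\Lambda^{-2}\big]\le\Big(2\sqrt2\,\Lambda^{(7-9k)/2}e^{-R^2/q}\Big)^q\le e^{-R^2}.$$
Outside this event the total error on the cube is at most $4\Lambda^{-2}\le1/\Lambda$. $\square$

### Proof of Lemma 7

The factors are $(x_0,x)\in\mathbb R\times\mathbb R^d$. Put $R=\lceil\sqrt{Ad}\,\rceil$. Constants may depend on $F,w,A,\varepsilon$.

*Step 1: a polynomial for the formula.* Choose a rational $a\in(0,1)$ with $\mathbb P[a\le Z\le1/a]\ge2^{-1-\varepsilon}$. There is a fixed polynomial $r\ge0$ with rational coefficients such that
$$r\ge1\text{ on }(-\infty,a/2],\qquad r\le5\text{ on }[-1/a,1/a],\qquad r\le5^{-w}\text{ on }[a,1/a].$$
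To obtain it, take the piecewise linear function equal to $3/2$ below $a/2$ and to $0$ above $a$. Approximate it on $[-2/a,2/a]$ within $5^{-w}/2$ by a polynomial $r_0$. Then put $r(y)=r_0(y)^2+(ay/2)^{2l}$ with $l$ large.

Represent literals by the numbers $\pm x_j$. For each clause $\mathsf c$, let $g_{\mathsf c}$ be the product of $r$ over its literals. There are $m\le(2d+1)^w$ distinct clauses. Choose $\ell=O(\log d)$ with $m5^{-\ell}\le1/4$, and set
$$P=1-2\sum_{\mathsf c}g_{\mathsf c}^{\,\ell}.$$
This polynomial has two properties.

- If $\sigma\in\{-1,1\}^d$ satisfies the formula and $a\le\sigma_jx_j\le1/a$ for all $j$, then every $g_{\mathsf c}\le1/5$, so $P(x)\ge1/2$.
- If $P(x)>-1$, then every clause has a literal exceeding $a/2$.

The degree of $P$ is $O(\log d)$. Its expansion $P=\sum_\mu P_\mu He_\mu$ has polynomially many terms, since each $g_{\mathsf c}$ involves at most $w$ variables. Also $\sum_\mu|P_\mu|\le\exp(O(\log^2d))$.

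*Step 2: pinning one factor.* Choose $\eta\in(0,1/2)$ with $2\eta^2A\le\varepsilon/2$. Take a $C^2$ function $g:[0,1]\to[0,1]$ supported in $[\eta/2,3\eta/2]$, equal to $1$ only at $\eta$, and with $g''(\eta)<0$.

By (R1) and Müntz's theorem, $g''$ can be approximated uniformly by combinations of $y^{j-2}$ with $j\in S$, $j\ge3$. Integrating twice gives a fixed rational polynomial $h(y)=\sum_{j\in S}h_jy^j$ as close to $g$ in $C^2[0,1]$ as we wish. Put
$$H(x_0)=\sum_jh_jR^{-j}He_j(x_0).$$
As $R\to\infty$, $H(Ry)\to h(y)$ in $C^2[0,1]$.

For a close enough $h$ and large $d$, the function $H$ therefore has a unique maximizer $t^*$ on $[0,R]$. It lies in $[\eta R/2,3\eta R/2]$, and $H(t^*)\ge3/4$. Throughout $[0,R]$ we have $H\ge-1/4$ and
$$c_1\frac{(x_0-t^*)^2}{R^2}\le H(t^*)-H(x_0)\le c_2\frac{(x_0-t^*)^2}{R^2}, \tag{4}$$
with constants $c_1,c_2>0$. Since $H$ is strictly concave on an interval around $t^*$ of the form $[(\eta-c_3)R,(\eta+c_3)R]$, bisection computes $t^*$ to any required precision.

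*Step 3: using a single degree.* Take $k\in S$ from (R2). For large $d$ it exceeds the degrees of $P$ and $H$. Define
$$M=\Big\lceil k(2R)^k\Big(1+\sum_\mu|P_\mu|\Big)\Big\rceil,\qquad W=M^3,\qquad\theta=M^{-2}.$$
Then $R^2=o(M)$ and $\log M=O(d^{1/10}\log d)$. Compute a rational $t$ with $|t-t^*|\le\theta$, and set
$$Q(x_0,x)=\sum_\mu P_\mu\,He_\mu(x)\,\frac{He_{k-|\mu|}(x_0)}{He_{k-|\mu|}(t)}.$$
The zeros of $He_j$ lie in $[-2\sqrt j,2\sqrt j]$, while $t$ is of order $\sqrt d$. Hence all denominators are at least $1$.

Every Hermite term of $Q$ has degree exactly $k$, and $Q(t,x)=P(x)$. On the cube $[-R,R]^{d+1}$, both $|Q|$ and $|\partial_{x_0}Q|$ are at most $M$, because $|He_j(y)|\le(|y|+\sqrt j)^j$.

Put $f=WH+Q$ and $b_0=WH(t)$. All degrees in $f$ have the same parity, so $|f|$ is an even function. By (4), $0\le WH(t^*)-b_0\le c_2W\theta^2=o(1)$.

Suppose that $(x_0,x)$ is in the cube, $x_0\ge0$ and $P(x)\le-1$. Write $y=|x_0-t^*|$. Then
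$$f\le WH(t^*)-\frac{c_1Wy^2}{R^2}-1+My+M\theta\le b_0-1+\frac{M^2R^2}{4c_1W}+o(1)=b_0-1+o(1).$$
Also $f\ge-W/4-M\ge-b_0+1$. Using evenness, we conclude that on the cube
$$|f|>b_0-\tfrac12\quad\Longrightarrow\quad P(x)>-1\ \text{ or }\ P(-x)>-1. \tag{5}$$

Conversely, (4) and the bound on $\partial_{x_0}Q$ show that on the cube
$$|x_0-t|\le\theta\ \text{ and }\ P(x)\ge\tfrac12\quad\Longrightarrow\quad f\ge b_0+\tfrac12-o(1)\ge b_0+\tfrac14. \tag{6}$$

*Step 4: the instance.* Apply Lemma 6 to $f$ and to each of the $2d$ functions $\pm x_j$. Use the same factors $X$, the same $k$, and $\Lambda=2^{\lceil d^{1/4}\rceil}$. This $\Lambda$ is large enough, by (R2) and the bound on $M$. Choose a constant $q$ so large that we can take $J^2=O(2^{\varepsilon d/2})$.

Concatenate the blocks and set $b=Nb_0$. Since $\Lambda^{23k}=2^{o(d)}$, the construction takes time at most $2^{\varepsilon d}$. The advice consists of $k$ and $O(k\log\Lambda)=o(d)$ bits of each of boundedly many $1/\beta_j$.

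Let $\mathcal B$ be the event that $X$ leaves the cube or some block is inaccurate. Then
$$\mathbb P[\mathcal B]\le2(d+1)e^{-R^2/2}+(2d+1)e^{-R^2}\le e^{-Ad/3}.$$
The functions $\pm x_j$ cancel in the total sum. Outside $\mathcal B$ we therefore have $|N^{-1}\sum_iu_i-f(X)|\le(2d+1)/\Lambda\le1/8$.

If the formula is unsatisfiable, then $P\le-1$ everywhere. By (5), a violation implies $\mathcal B$, which proves (a).

If it is satisfiable, then (6) and Step 1 give
$$p\ge\exp\big(-2\eta^2R^2-o(d)\big)\,2^{-(1+\varepsilon)d}-e^{-Ad/3}\ge2^{-(1+2\varepsilon)d}.$$
In particular $\mathbb P[\mathcal B]/p\to0$.

Outside $\mathcal B$, the block for $x_j$ determines $X_j$ within $1/\Lambda+1/N<a/2$, even from a vector at $\ell^1$-distance $1$ from $u$. On a violation outside $\mathcal B$, (5) and Step 1 show that the signs of these estimates, or their negatives, satisfy the formula. This proves (b). $\square$

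### Proof of Theorem 4

Suppose that an algorithm has expected running time $O(|I|^cp^{-\gamma})$, where we may assume $c\ge1$ and $0\le\gamma<1$. Choose $\varepsilon\in(0,1/2)$ with
$$\gamma':=c\varepsilon+\gamma(1+2\varepsilon)<1.$$
Take $A=6$ for a sampler, and $A=6C^2$ for an estimator of quality $C$.

Fix any $w$ and apply Lemma 7, at first with the correct advice. For large $d$ the loadings satisfy the required bound. If $F$ is symmetric, the signs can be absorbed into the loadings.

Stop each run after a sufficiently large constant multiple of $2^{\gamma'd}$ steps. For a satisfiable formula, a run is then stopped with probability at most $1/100$.

A sampler now yields a satisfying assignment, if there is one, with probability at least $1/2-1/100-o(1)$.

A correct estimate is at least $4^{-Cd}/C$ in case (b), and at most $Ce^{-2Cd}$ in case (a). These ranges are disjoint for large $d$. Treating stopped runs as negative answers and taking majorities, an estimator decides satisfiability. It then finds a satisfying assignment by fixing the variables one at a time, keeping the fixed ones as dummies.

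Finally, run this procedure for all $2^{o(d)}$ advice strings, with the same time limits. Accept only after checking an assignment against the formula, so that wrong advice cannot cause a false acceptance. This decides $w$-SAT in time $2^{(\gamma'+o(1))d}$ for every $w$, contradicting randomized SETH. $\square$

### Proof of Theorem 5

We use Nesterov's encoding of cliques by cubic forms [19]. Since $T$ is monotone and not affine, $\beta_j\ne0$ for some fixed $j\ge3$.

Take a graph $(V,E)$ with clique number $\omega$, and an integer $3\le\omega_0\le|V|$. Index the factors by $\{0\}\cup V\cup E$. Their number $D$ may be assumed large. Define
$$f_0(z)=z_0^{j-3}\sum_{e=\{a,b\}\in E}z_az_bz_e,$$
and let $f$ be the same expression with $He_{j-3}(z_0)$ in place of $z_0^{j-3}$. All Hermite terms of $f$ have degree $j$. With constants depending only on $j$,
$$|f-f_0|=O\big((1+|z|)^{j-2}\big),\qquad|\nabla f_0|=O(|z|^{j-1}).$$

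The Motzkin–Straus theorem [20] states that the maximum of $\sum_{\{a,b\}\in E}y_ay_b$ over probability vectors $y$ is $\frac12(1-1/\omega)$. Applying Cauchy–Schwarz to the edge variables gives
$$\max_{|z|=1}f_0=\max_{|z|=1}|f_0|=\mu(\omega):=c_j\sqrt{1-1/\omega},$$
where $c_j^2=2(j-3)^{j-3}/j^j$, with $0^0=1$. Note that $\mu(\omega_0)\ge(1+D^{-2}/3)\,\mu(\omega_0-1)$.

Put $r=D^{10}$ and $\tau=D^{-3}$, and let $b_0$ be an integer within $1$ of $\mu(\omega_0)r^j$. Apply Lemma 6 to $f$ and to all functions $\pm z_l$, with $k=j$, $R=2r$, $q=R^2$ and $\Lambda\ge4D$. Because $\|T\|_q$ grows polynomially in $q$, both $\Lambda$ and $J$ can be polynomial in $D$. Set $b=Nb_0$.

The instance has polynomial size. Except with probability $e^{-r^2}$, every block is accurate and $N^{-1}\sum_iu_i$ is within $1$ of $f(X)$.

If $\omega\ge\omega_0$, let $z^*$ be a unit maximizer of $f_0$. Then $f>b_0+1$ on the ball of radius $1$ about $(1+\tau)rz^*$. This ball has Gaussian measure at least $\exp\big(-((1+\tau)r+1)^2/2-O(D\log D)\big)$, so
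$$p\ge p_1:=\exp\big(-(1+3\tau)r^2/2\big).$$

Let $\mathcal D$ be the centred ball of radius $(1+10\tau)r$. Gaussian concentration gives
$$\mathbb P[X\notin\mathcal D]\le\exp\big(-((1+10\tau)r-\sqrt D)^2/2\big)=o(p_1).$$
If $\omega<\omega_0$, then $|f|<b_0-1$ on $\mathcal D$, and hence $p=o(p_1)$.

Since $\log(1/p_1)$ is polynomial in $D$, an estimator separates the two cases in polynomial time. Successive vertex deletions, with dummy factors to keep $D$ fixed, then find a clique of size $\omega_0$.

For a sampler, suppose $\omega\ge\omega_0$. Given a violation, with probability $1-o(1)$ we have $X\in\mathcal D$, all blocks are accurate, and $|f(X)|\ge b_0-1$. The blocks for $z_l$ then yield a rational $\hat z$ with $|\hat z-X|\le1$. It satisfies
$$|f_0(\hat z)|\ge\mu(\omega_0)r^j-O(r^{j-1})>\mu(\omega_0-1)\,|\hat z|^j.$$
The inequality between the outer terms can be checked exactly by squaring, and it certifies $\omega\ge\omega_0$.

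Only $O(\log D)$ bits of advice are used. Trying all advice strings with time limits, and accepting only verified certificates, puts CLIQUE in RP. The restrictions on loadings and signs follow as in Theorem 4, since $\Lambda\to\infty$. $\square$

### Proof of Theorem 8

If no $E_i$ occurs, then $u=n^{-1}\sum_inu_ie_i$ is an average of points of $K$. Thus $K^c\subset\bigcup_iE_i$.

The proposal has density $\#\{j:u\in E_j\}/\sum_i\mathbb P[E_i]$ with respect to the law of $u$. This proves exactness and the formula for the acceptance probability. It remains to bound $\mathbb P[E_i]$ when $r_i<\infty$.

Obtain $u'$ from $u$ by redrawing $u_i$ from its conditional law given the other coordinates. Both vectors have the same law. If both lie in $K$, then so does $(u-u')/2$, and hence $|u_i-u_i'|\le2r_i$. Therefore
$$\mathbb P[|u_i-u_i'|>2r_i]\le2p. \tag{7}$$

Let $Y_0,\dots,Y_L$ be the stationary Markov chain whose consecutive pairs have the law of $(u_i,u_i')$. Its transition operator is self-adjoint and positive semidefinite. By (P2), its norm on centred functions is at most $1-\delta$.

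Write $G(t)=\mathbb P[|u_i|>t]$, and consider any $t\ge4Lr_i$ with $G(t/2)\le1/2$. By (P1),
$$\mathbb P\big[|Y_0|>t,\ |Y_L|>t/2\big]\le G(t)G(t/2)+(1-\delta)^L\sqrt{G(t)G(t/2)}\le G(t)\Big(\tfrac12+e^{-\alpha-2}2^{\alpha/2}\Big)\le\tfrac34G(t).$$
So $|Y_0-Y_L|>t/2\ge2Lr_i$ with probability at least $G(t)/4$. On that event, some step exceeds $2r_i$. By (7),
$$G(t)\le8Lp.$$

If $G(2Lr_i)\le1/2$, take $t=4Lr_i$. Repeated use of (P1) gives
$$\mathbb P[E_i]=G(r_i/n)\le(8Ln)^\alpha G(t)\le8L(8Ln)^\alpha p.$$

Otherwise, take the first $t$ of the form $2^l\cdot4Lr_i$ with $G(t/2)\le1/2$. Then $G(t/4)>1/2$, so $G(t)\ge4^{-\alpha}/2$ and $\mathbb P[E_i]\le1\le16L\,4^\alpha p$.

In both cases $\mathbb P[E_i]\le16L(8Ln)^\alpha p$. Summing over $i$ gives $\sum_i\mathbb P[E_i]\le2(8Ln)^{\alpha+1}p$. $\square$
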